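\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Exact Schedules and Sharp Rates for Majorization-Minimization on the Generalized Heron Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi and Lange derived a majorization-minimization (MM) algorithm for the generalized Heron problem, which asks for the point of a closed convex set with the least weighted sum of distances to $k$ other closed convex sets. Their algorithm has a smoothing parameter $\epsilon$, and their analysis of its iterates holds $\epsilon$ fixed. Here we let it change at every iteration. We prove that the iterates converge to a solution of every solvable problem if and only if $\sum\sqrt{\epsilon_m}=\infty$ and $\sum\epsilon_m<\infty$. Under the best schedule, the worst-case error after $N$ iterations has exact order $R/N+\min\{\sigma,R\}/\sqrt N$, where $R$ bounds the initial distance to a solution and $\sigma$ bounds the root mean square diameter of the $k$ sets. An accelerated variant has error $O(R/N^2+\min\{\sigma,R\}/N)$. This improves the known $O(R/N)$, and once $N\ge R/\sigma$ it is optimal among deterministic projection methods in high dimension. All constants are absolute.
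\end{abstract}

\section{Introduction.}

Let $C_1,\ldots,C_k$ and $S$ be nonempty closed convex sets in $\Real^d$, and let $\gamma_1,\ldots,\gamma_k$ be positive weights with sum 1. The generalized Heron problem of Mordukhovich et al.~\cite{MNS}, in its weighted form, is to
\begin{equation}\label{eq:heron}
\text{minimize } D(x):=\sum_{i=1}^k\gamma_i\,d(x,C_i)\ \text{ over } x\in S .
\end{equation}
Chi and Lange \cite{CL} replace $D$ by the smooth function
\[
D_\epsilon(x)=\sum_{i=1}^k\gamma_i\sqrt{d(x,C_i)^2+\epsilon}
\]
and minimize it by an MM map $\psi_\epsilon$ that extends Weiszfeld's algorithm \cite{W} from points to sets. Assuming that one of the sets is bounded, they prove two limit statements. For fixed $\epsilon>0$, cluster points of the iterates minimize $D_\epsilon$. As $\epsilon\to0$, cluster points of exact minimizers of $D_\epsilon$ solve (\ref{eq:heron}). The cluster points are limits when the $C_i$ are strictly convex and not collinear. These statements give no rate, and they do not say how $\epsilon$ may be lowered during a single run
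\begin{equation}\label{eq:run}
x_{m+1}=\psi_{\epsilon_m}(x_m),\qquad x_0\in S,\quad \epsilon_m>0 .
\end{equation}

Throughout, we assume only that (\ref{eq:heron}) has a solution. We write $D_*$ for the minimum and call $D(x)-D_*$ the error of $x\in S$. We fix a solution $z$ and numbers $R>0$ and $\sigma\in[0,\infty]$ with
\begin{equation}\label{eq:class}
\|x_0-z\|\le R,\qquad \sum_{i=1}^k\gamma_i\rho_i^2\le\sigma^2,\quad\text{where }\rho_i=\operatorname{diam}C_i ,
\end{equation}
and we put $\tau=\min\{\sigma,R\}$.

Later work supplied rates for this and related algorithms. Beck \cite{B} gave a sublinear rate for reweighted least squares with fixed $\epsilon$. Burke et al.~\cite{BCWW} treated sums of distances to convex sets. They proved subsequential convergence under an adaptive rule for lowering the smoothing, and an $O(1/\delta^2)$ bound on the iterations needed for error $\delta$. Pillutla et al.~\cite{PKH} analyzed a smoothed Weiszfeld algorithm. In the worst case, arguments of this kind give error $O(R/\sqrt N)$ after $N$ iterations, even when the $C_i$ are points. For points, Beck and Sabach \cite{BS} obtained the rate $O(1/N)$ for Weiszfeld's algorithm and $O(1/N^2)$ for an accelerated version, with constants that depend on the configuration. For general sets, the best dimension-free guarantee we know for any projection method is $O(R/N)$. It follows from Nesterov's smoothing \cite{N}, which Nam et al.~\cite{NARS} brought to this family of problems, or from primal-dual splitting \cite{CP}; see also \cite{BH}. When the $C_i$ are points and $S=\Real^d$, the interior point method of Cohen et al.~\cite{CLMPS} is much faster, with cost polylogarithmic in the accuracy.

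We prove three results for arbitrary closed convex sets. First, the run (\ref{eq:run}) converges to a solution of every solvable problem exactly when $\sum\sqrt{\epsilon_m}=\infty$ and $\sum\epsilon_m<\infty$ (Proposition~\ref{prop:schedule}). No strict convexity, non-collinearity, or boundedness is needed. Second, the worst-case error of (\ref{eq:run}) under the best schedule lies between
\[
\frac19\Big(\frac RN+\frac{\tau}{\sqrt N}\Big)\qquad\text{and}\qquad \frac{600R}{N}+\frac{27\tau}{\sqrt N}
\]
(Propositions~\ref{prop:rate} and~\ref{prop:minimax}). Thus the slow term depends on the size of the sets, however distant the solution may be. In particular, the smoothed Weiszfeld algorithm attains error $O(R/N)$ for every configuration of points and every convex constraint. Third, an accelerated variant reaches error $\delta\le R$ within
\[
144\sqrt{R/\delta}+96\,\tau/\delta
\]
rounds of projections (Proposition~\ref{prop:fast}). This count is never of larger order than the known $R/\delta$, and it is much smaller when $\sigma$ and $\delta$ are small compared with $R$. No deterministic projection method avoids the second term in high dimension.

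The next section collects the convex analysis we need. We then describe the two algorithms and give examples that limit what can be proved about them. The convergence proofs come last.

\section{Background on Convex Analysis.}

The projection $P_\Omega(x)$ onto a nonempty closed convex set $\Omega$ satisfies
\begin{equation}\label{eq:obtuse}
\ip{x-P_\Omega(x)}{y-P_\Omega(x)}\le0\qquad(y\in\Omega).
\end{equation}
The distance $d(\cdot,\Omega)$ is convex and 1-Lipschitz. Where $s=d(x,\Omega)$ is positive, its gradient is the unit vector $u=[x-P_\Omega(x)]/s$, and
\begin{equation}\label{eq:sandwich}
s+\ip uh\ \le\ d(x+h,\Omega)\ \le\ s+\ip uh+\frac{\|h\|^2}{2s}.
\end{equation}
The upper bound is the majorization of \cite{CL}. It follows from $d(x+h,\Omega)\le\|su+h\|\le(\|su+h\|^2+s^2)/(2s)$. If $x^+=P_S(x-g/W)$ with $W>0$, then (\ref{eq:obtuse}) gives, for all $y\in S$,
\begin{equation}\label{eq:three}
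\begin{split}
\ip g{x^+-y}&\le W\ip{x^+-x}{y-x^+}\\
&=\tfrac W2\big(\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2\big).
\end{split}
\end{equation}

We also need Nesterov's acceleration in the form given by Beck and Teboulle \cite{BT}. Suppose a convex function $F$ and vectors $g(x)$ satisfy
\begin{equation}\label{eq:smooth}
0\le F(y)-F(x)-\ip{g(x)}{y-x}\le\tfrac\Lambda2\|y-x\|^2\qquad(x,y\in\Real^d).
\end{equation}
Starting from $v_0=x_0\in S$ and $t_0=0$, set $t_{j+1}=\frac12\big(1+\sqrt{1+4t_j^2}\,\big)$ and
\begin{equation}\label{eq:fista}
\begin{gathered}
y_j=x_j+(v_j-x_j)/t_{j+1},\qquad x_{j+1}=P_S[y_j-g(y_j)/\Lambda],\\
v_{j+1}=x_j+t_{j+1}(x_{j+1}-x_j).
\end{gathered}
\end{equation}
Then for $n\ge1$ and every $y\in S$,
\begin{equation}\label{eq:fistarate}
F(x_n)\le F(y)+\frac{2\Lambda\|x_0-y\|^2}{(n+1)^2}.
\end{equation}
Since our $y$ will not minimize $F$, we recall the proof. By (\ref{eq:three}) and (\ref{eq:smooth}), $F(x_{j+1})\le F(q)+\frac\Lambda2(\|y_j-q\|^2-\|x_{j+1}-q\|^2)$ for $q\in S$. The choice $q=x_j+(y-x_j)/t_{j+1}$, convexity, and the identity $t_{j+1}^2-t_{j+1}=t_j^2$ show that $t_j^2[F(x_j)-F(y)]+\frac\Lambda2\|v_j-y\|^2$ is nonincreasing. Finally, $t_n\ge(n+1)/2$.

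\section{The MM Algorithm and an Accelerated Variant.}\label{sec:alg}

Given $x$ and $\epsilon$, write $\eta=\sqrt\epsilon$ and
\[
s_i=\sqrt{d(x,C_i)^2+\epsilon},\quad w_i=\frac{\gamma_i}{s_i},\quad W=\sum_iw_i,\quad g=\sum_iw_i[x-P_{C_i}(x)].
\]
These quantities make sense whenever all $s_i$ are positive. Then $g=\nabla D_\epsilon(x)$ and $\eta W\le1$. The map of Chi and Lange is
\[
\psi_\epsilon(x)=P_S\Big[\sum_i\frac{w_i}{W}P_{C_i}(x)\Big]=P_S(x-g/W).
\]
It costs one \emph{round}, by which we mean the projection of one point onto all of the $C_i$ and of one point onto $S$.

As Burke et al.~\cite{BCWW} observe, $s_i$ is itself a distance, namely that from $X=(x,\eta)$ to $C_i\times\{0\}$ in $\Real^{d+1}$. Its gradient is the unit vector
\[
U_i=\big(x-P_{C_i}(x),\,\eta\big)/s_i,\qquad\text{and}\qquad\sum_i\gamma_iU_i=(g,\eta W).
\]
Applying (\ref{eq:sandwich}) in $\Real^{d+1}$ and summing over $i$, we find for all $y$ and all $\epsilon'\ge0$ that
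\begin{align}
D_{\epsilon'}(y)&\le D_\epsilon(x)+\ip g{y-x}+\tfrac W2\big(\|y-x\|^2+\epsilon'-\epsilon\big),\label{eq:major}\\
D(y)&\ge D_\epsilon(x)+\ip g{y-x}-\epsilon W.\label{eq:minor}
\end{align}
Let $x\in S$ and $x^+=\psi_\epsilon(x)$. Combining (\ref{eq:major}) at $y=x^+$ with (\ref{eq:three}) at $y=x$ gives the descent inequality
\begin{equation}\label{eq:descent}
D_\epsilon(x)-D_{\epsilon'}(x^+)\ge\tfrac W2\big(\|x^+-x\|^2+\epsilon-\epsilon'\big).
\end{equation}
Combining (\ref{eq:major}) at $y=x^+$, $\epsilon'=0$ with (\ref{eq:minor}) and (\ref{eq:three}) at $y=z$ gives $D(x^+)-D_*\le\frac W2(\|x-z\|^2-\|x^+-z\|^2+\epsilon)$. Hence, for every solution $z$,
\begin{equation}\label{eq:fejer}
\|x^+-z\|^2+2\eta\,[D(x^+)-D_*]\le\|x-z\|^2+\epsilon .
\end{equation}
This is a smoothed counterpart of the Fej\'er inequality for Weiszfeld's algorithm in \cite{BS}.

The obstacle to acceleration is that the curvature $W$ varies greatly with $x$. We therefore fix a curvature $\Lambda>0$ and let $\epsilon$ vary instead. Define
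\[
F_\Lambda(x)=\max_{\epsilon\ge0}\Big[D_\epsilon(x)-\frac{\Lambda\epsilon}2\Big].
\]
This function is convex, and $D\le F_\Lambda\le D+1/(2\Lambda)$ because $D_\epsilon\le D+\sqrt\epsilon$. The bracket has derivative $(W-\Lambda)/2$ in $\epsilon$, and $W$ decreases strictly to 0. The maximizer is thus $\epsilon=0$ if $x$ lies in no $C_i$ and $\sum_i\gamma_i/d(x,C_i)\le\Lambda$. Otherwise it is the positive root of $W=\Lambda$. This monotone scalar equation involves only the numbers $d(x,C_i)$, so it needs no further projections, and we take it to be solved exactly.

Let $g(x)$ be the vector $g$ at the maximizing $\epsilon$. Then $F_\Lambda$ satisfies (\ref{eq:smooth}). The lower bound holds because $F_\Lambda$ dominates the convex function $D_\epsilon-\Lambda\epsilon/2$ and touches it at $x$. For the upper bound, (\ref{eq:major}) gives
\[
D_{\epsilon'}(y)-\tfrac\Lambda2\epsilon'\le F_\Lambda(x)+\ip{g(x)}{y-x}+\tfrac W2\|y-x\|^2+\tfrac12(W-\Lambda)(\epsilon'-\epsilon).
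\]
Here $W\le\Lambda$, and the last term is nonpositive because $\epsilon=0$ or $W=\Lambda$. A step of (\ref{eq:fista}) on $F_\Lambda$ is simply an MM step from the extrapolated point $y_j$, shortened if $W<\Lambda$.

The \emph{accelerated algorithm} takes $R$, $\sigma$, and a tolerance $\delta\in(0,R]$. It proceeds in stages. Each stage performs $n$ steps of (\ref{eq:fista}) on $F_\Lambda$, starting afresh from the output of the previous stage, or from $x_0$ at first. Initially $r=R$. As long as $r>\max\{8\sigma,\delta\}$, we run a stage with
\begin{equation}\label{eq:stage}
\Lambda=\frac{64}r+\frac{4096\,\sigma^4}{r^4\delta},\qquad n=\Big\lfloor5r\sqrt{\Lambda/\delta}\Big\rfloor
\end{equation}
and then halve $r$. We finish with one stage having $\Lambda=1/\delta$ and $n=\lceil2r/\delta\rceil$. The algorithm returns the stage output with the least value of $D$.

\section{Examples.}

The following examples supply all of our necessary conditions and lower bounds. We write $\eta_m=\sqrt{\epsilon_m}$.

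\subsection{Two Segments in $\Real^2$.}\label{ex:segments}

Let $k=1$, and let $S$ and $C_1$ be segments of length $\tau$ issuing from the origin at an acute angle $\theta$, where $\sin^2\theta=1/(2N)$. Start at the far end of $S$. For every $\epsilon$, the map $\psi_\epsilon$ is the alternating projection $P_SP_{C_1}$. Thus $x_m=(\cos\theta)^{2m}x_0$, and for every schedule
\[
D(x_N)-D_*=\frac{\tau}{\sqrt{2N}}\Big(1-\frac1{2N}\Big)^N\ge\frac{\tau}{3\sqrt N}.
\]

\subsection{Three Problems on a Line.}\label{ex:line}

First take $S=[-R,R]$, $C_1=\{-R\}$, and $C_2=\{R\}$, with weights proportional to $N$ and $N+1$. Start at $x_0=0$ and put $q_m=(R+x_m)/(R-x_m)$. The update reads $q_{m+1}=(1+1/N)s_1/s_2$, and $1\le s_1/s_2\le q_m$ when $x_m\ge0$. Hence $1\le q_N<3$ and $R-x_N\ge R/2$. For every schedule,
\[
D(x_N)-D_*=\frac{R-x_N}{2N+1}\ge\frac R{6N}.
\]

Next take $S=[0,1]$, $C_1=\{0\}$, and $C_2=\{1\}$, with weights $2/3$ and $1/3$. The only solution is 0, and $x_{m+1}=1/(1+2s_2/s_1)\ge\eta_m/(3\eta_m+2)$. Convergence to the solution forces $\epsilon_m\to0$.

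Finally take $S=C_1=[0,b]$ and $C_2=\{b\}$, with equal weights and $x_0=0$. The only solution is $b$, and $x_{m+1}-x_m=w_2(b-x_m)/W\le\eta_m$. Convergence to the solution for every $b$ forces $\sum\eta_m=\infty$.

\subsection{Iterates That Oscillate in $\Real^2$.}\label{ex:osc}

Fix a schedule with $\epsilon_m\to0$ and $\sum\epsilon_m=\infty$. We construct a problem on which (\ref{eq:run}) does not converge to a solution. Write $x=(u,t)$. Take equal weights, $S=[0,\frac12]\times[-\frac12,\frac12]$, $x_0=(\frac12,0)$, and
\[
C_1=\{0\}\times\Real,\quad C_2=\{1\}\times\Real,\quad C_3=\{(0,-1)\},\quad C_4=\{(u,t):t\ge\phi(u)\}.
\]
Call $\phi$ admissible if it is even, convex, and continuously differentiable, $\phi'>0$ on $(0,\infty)$, $\phi(\xi)=1+\xi^2$ for $|\xi|\ge\frac1{10}$, and $\phi'(\xi)=\xi/c$ near 0 with $c\in\{\frac14,\frac12\}$. These conditions imply $|\phi(0)-1|\le\frac1{100}$. On $S$ the first two distances have sum 1. The last two have sum at least $1+\phi(0)$, with equality exactly when $u=0$. So the solutions form the left edge of $S$.

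Let $x\in S$ with $u>0$. Its projection $(\xi,\phi(\xi))$ onto $C_4$ satisfies $u-\xi=[\phi(\xi)-t]\phi'(\xi)$, whence $0<\xi<u$. The point $(u',t')=x-g/W$ is an average of the four projections with positive weights, so $u'>0$. Thus every iterate has $u_m>0$. For small $u$, the vectors $x-P_{C_3}(x)$ and $x-P_{C_4}(x)$ are positive multiples of $(\alpha,1)$ and $(\beta,-1)$, where
\[
\alpha=\frac u{1+t},\qquad\beta=\phi'(\xi)=\frac u{c+\phi(\xi)-t}.
\]
Put $s=s_1=\sqrt{u^2+\epsilon}$. The distances from $S$ to $C_2,C_3,C_4$ are at least $0.49$. Therefore, as $s\to0$,
\[
\frac1{4W}=s+O(s^2),\qquad 4g=\Big(\frac us-1+O(s),\ \frac{\beta^2-\alpha^2}2+O(u^4+\epsilon)\Big).
\]
In particular $u'=s+O(s^2)$. As $x\to(0,t_*)$ and $\epsilon\to0$, we obtain
\begin{equation}\label{eq:drift}
u'^2-u^2=\epsilon+O(s^3),\qquad t'-t=\kappa s^3+o(s^3+\epsilon),
\end{equation}
where $2\kappa=(1+t_*)^{-2}-[c+\phi(0)-t_*]^{-2}$. The sign of $\kappa$ is that of $\bar t-t_*$, where $\bar t=[c+\phi(0)-1]/2$ lies within $\frac1{200}$ of $c/2$.

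Suppose the iterates converge to a solution $(0,t_*)$. We claim that $t_*=\bar t$. Let $Q_n$ be the sum of $s^3$ over the first $n$ iterations. Eventually $u_{m+1}=u_m'$, so (\ref{eq:drift}) gives $\sum_{m<n}\epsilon_m=O(1+Q_n)$. Hence $Q_n\to\infty$ and
\[
\sum_{m<n}(t_m'-t_m)=[\kappa+o(1)]Q_n.
\]
If $t_*<\bar t$, then $\kappa>0$ and eventually $t_m'<\frac12$, so that $t_{m+1}\ge t_m'$. This gives $t_m\to\infty$, which is impossible. The case $t_*>\bar t$ is symmetric, and the claim follows.

If convergence to a solution fails for some admissible $\phi$, we are done. Otherwise begin with $\phi_1(\xi)=1+\xi^2$, $m_0=0$, and $a_0=\frac1{10}$. Given an admissible $\phi_j$ with constant $c_j$, the claim provides $m_j>m_{j-1}$ such that its run has $|t_{m_j}-c_j/2|<\frac1{100}$. Choose $a_j\in(0,a_{j-1}/2)$ below the abscissas $\xi$ belonging to $x_0,\ldots,x_{m_j}$. Now alter $\phi_j$ only on $(-a_j,a_j)$ to get an admissible $\phi_{j+1}$ with the other constant $c_{j+1}$. To do so, let its derivative be $\xi/c_{j+1}$ on a short interval to the right of 0 and then rise linearly to $\phi_j'(a_j)$, and integrate back from $a_j$.

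The functions $\phi_j$ stabilize at every $\xi\ne0$. Their limit extends continuously to an even convex function $\phi$ that agrees with $\phi_j$ for $|\xi|\ge a_j$. The projections used up to time $m_j$ remain boundary points with the same normals, so $\phi$ and $\phi_j$ generate the same $x_0,\ldots,x_{m_j}$. For $\phi$, then, $t_m$ comes within $\frac1{100}$ of both $\frac18$ and $\frac14$ infinitely often. The iterates diverge.

The construction also shows that exact minimizers $y_\epsilon$ of $D_\epsilon$ need not converge as $\epsilon\to0$, so the cluster points in \cite{CL} cannot be replaced by limits. Here $D_\epsilon$ is strictly convex because $C_3$ is a point, and $y_\epsilon$ is the unique fixed point of $\psi_\epsilon$. Its cluster points are solutions. At a fixed point, (\ref{eq:drift}) gives $\epsilon=O(s^3)$ and $t'-t=[\kappa+o(1)]s^3$, which forces $y_\epsilon\to(0,\bar t)$ for admissible $\phi$. One now preserves a minimizer $y_\epsilon$ with $\epsilon<1/j$ at step $j$. Nonconvergent Tikhonov and central paths appear in Bolte and Pauwels \cite{BP}, and Tao \cite{T} gives divergent iterates for a different variable smoothing method.

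\subsection{Two Flat Balls in High Dimension.}\label{ex:oracle}

Consider any deterministic method that learns about the $C_i$ only through the projections of $N$ adaptively chosen points $q_1,\ldots,q_N$ and then outputs $q_{N+1}$. We adapt the resisting oracle of Nemirovsky and Yudin \cite{NY}, splitting a chain into odd and even links as in Woodworth and Srebro \cite{WS}. Let $n=N+1$, $d\ge2n$, $S=\Real^d$, $x_0=0$, and $a=\tau/(2\sqrt n)$. For orthonormal vectors $f_1,\ldots,f_n$, put $\xi_j=\ip x{f_j}$ and $\xi_0=a$. Let the affine set $M_1$ be defined by $\xi_j=\xi_{j-1}$ for the odd $j\in\{1,\ldots,n\}$, and $M_2$ by the same equations for the even $j$. Give equal weights to
\[
C_i=\{x\in M_i:\|x\|\le\tau/2\},\qquad i=1,2.
\]
Both sets contain $a\sum_jf_j$, so $D_*=0$ and (\ref{eq:class}) holds.

Choose $f_j$ after seeing $q_j$, orthogonal to $q_1,\ldots,q_j$ and $f_1,\ldots,f_{j-1}$. Then $q_j$ is orthogonal to $f_j,\ldots,f_n$, so $P_{M_i}(q_j)$ does not depend on $f_{j+1},\ldots,f_n$. Neither does $P_{C_i}(q_j)$, because $C_i$ is a ball in $M_i$ of known radius centered at $af_1$ or 0. Each query can therefore be answered consistently with all later choices. The output has $\xi_n=0$, so
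\[
d(q_n,C_1)^2+d(q_n,C_2)^2\ge\frac12\sum_{j=1}^n(\xi_j-\xi_{j-1})^2\ge\frac{a^2}{2n}.
\]
Its error is at least $a/(2\sqrt{2n})\ge\tau/[6(N+1)]$.

\section{Convergence Theory.}

We first identify the schedules that always succeed.

\begin{proposition}\label{prop:schedule}
Let $(\epsilon_m)$ be any positive sequence. The iterates (\ref{eq:run}) converge to a solution for every solvable problem (\ref{eq:heron}) and every $x_0\in S$ if and only if
\[
\sum_m\sqrt{\epsilon_m}=\infty\qquad\text{and}\qquad\sum_m\epsilon_m<\infty .
\]
These conditions remain necessary when $d\le2$, $k\le4$, and $S$ is compact.
\end{proposition}

\begin{proof}
Sections~\ref{ex:line} and~\ref{ex:osc} prove necessity. Sufficiency follows from (\ref{eq:fejer}) by the usual quasi-Fej\'er argument. For each solution $z$, the quantity $\|x_m-z\|^2+\sum_{j\ge m}\epsilon_j$ is nonincreasing, so $\|x_m-z\|$ converges. Summing (\ref{eq:fejer}) also gives $\sum_m\eta_m[D(x_{m+1})-D_*]<\infty$. Since $\sum\eta_m=\infty$, the error tends to 0 along a subsequence. The iterates are bounded, so some cluster point is a solution. With this point as $z$, the limit of $\|x_m-z\|$ must be 0.
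\end{proof}

Inequality (\ref{eq:fejer}) credits each iteration with the smallest possible step size $1/W=\eta$, as though the iterates always lay next to all of the sets. To do better we track an entropy that measures how much closer the iterate is to the sets than the solution is. A potential of this kind was used by Straszak and Vishnoi \cite{SV} for damped reweighted least squares in basis pursuit.

\begin{proposition}\label{prop:rate}
Let $\sigma<\infty$, $A\ge20R$, and $\epsilon_m=A^2/(m+400)^2$. Then the iterates (\ref{eq:run}) converge to a solution, and for all $m\ge0$
\[
D(x_m)-D_*\le\frac{30A}{m+400}+\frac{6\sigma^2}A .
\]
\end{proposition}

\begin{proof}
Convergence follows from Proposition~\ref{prop:schedule}. Put
\[
X_m=(x_m,\eta_m),\quad Z=(z,0),\quad L_m=\|X_m-Z\|,\quad e_m=D_{\epsilon_m}(x_m)-D_* .
\]
The error of $x_m$ is at most $e_m$, and $0\le e_m\le L_m$. By (\ref{eq:fejer}),
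\begin{equation}\label{eq:L}
L_{m+1}^2\le L_m^2+\epsilon_{m+1},\qquad\text{so}\qquad L_m^2\le\frac{A^2}{400}+\frac{A^2}{399}\le\Big(\frac A{14}\Big)^2 .
\end{equation}
Fix $m$, drop it from the notation, and mark quantities at time $m+1$ by a plus sign. Write $n=m+400$, so that $\eta=A/n$. Let $h=x^+-x$ and $H=X^+-X$. Since $(\eta-\eta^+)^2\le\epsilon-\epsilon^+$, inequality (\ref{eq:descent}) gives
\begin{equation}\label{eq:H}
W\|H\|^2\le2(e-e^+).
\end{equation}

Let $\ell_i=d(z,C_i)$, and note that $|\ell_i-s_i|\le L$. With $0\ln0=0$, define
\[
\Phi=\sum_i\gamma_iK_i,\qquad K_i=\ell_i\ln(\ell_i/s_i)-\ell_i+s_i .
\]
The bounds $1-1/y\le\ln y\le y-1$ give $0\le K_i\le(\ell_i-s_i)^2/s_i$. Hence
\begin{equation}\label{eq:Phi}
0\le\Phi\le L^2/\eta .
\end{equation}

Choose a unit vector $V_i\in\Real^d\times\{0\}$ with $(z-P_{C_i}(z),0)=\ell_iV_i$, and put $T_i=(P_{C_i}(z)-P_{C_i}(x),0)$. Then $\|T_i\|\le\rho_i$, $\ip{U_i}{T_i}\le0$ by (\ref{eq:obtuse}), and
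\begin{equation}\label{eq:split}
Z-X=(\ell_i-s_i)U_i+\ell_i(V_i-U_i)+T_i .
\end{equation}
It follows that $\ip{U_i}{X-Z}\ge s_i-\ell_i+\frac12\ell_i\|U_i-V_i\|^2$. Summing with weights $\gamma_i$ yields
\[
e+B\le\ip g{x-z}+\epsilon W,\qquad\text{where }B=\frac12\sum_i\gamma_i\ell_i\|U_i-V_i\|^2 .
\]
By (\ref{eq:major}), $e^+-e\le\ip gh+\frac W2\|h\|^2$. By (\ref{eq:three}), $\ip g{x^+-z}\le W\ip h{z-x}-W\|h\|^2$. Moreover, $\ip h{z-x}\le\ip H{Z-X}$ because $\eta^+\le\eta$. Together these inequalities give
\begin{equation}\label{eq:key}
e^++B\le\sum_iw_i\ip H{Z-X}+\epsilon W .
\end{equation}

We substitute (\ref{eq:split}) into the $i$th summand and bound its three parts in turn. Let $\Delta_i=s_i^+-s_i$. Then $|\Delta_i|\le\|H\|$, and $0\le\Delta_i-\ip{U_i}H\le\|H\|^2/(2s_i)$ by (\ref{eq:sandwich}). Using $\ln(s_i/s_i^+)\le-\Delta_i/s_i^+$ and $1-\ell_i/s_i\le1$, we find
\begin{align*}
K_i^+-K_i&\le\Big(1-\frac{\ell_i}{s_i}\Big)\Delta_i+\frac{\ell_i\Delta_i^2}{s_is_i^+}\\
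&\le\Big(1-\frac{\ell_i}{s_i}\Big)\ip{U_i}H+\Big(\frac12+\frac{\ell_i}{s_i^+}\Big)\frac{\|H\|^2}{s_i}.
\end{align*}
This proves the first of the following inequalities. The other two are instances of $ab\le a^2/4+b^2$.
\begin{align*}
w_i(\ell_i-s_i)\ip H{U_i}&\le\gamma_i(K_i-K_i^+)+\Big(\frac12+\frac{\ell_i}{s_i^+}\Big)w_i\|H\|^2,\\
w_i\ell_i\ip H{V_i-U_i}&\le\frac{\gamma_i\ell_i}4\|U_i-V_i\|^2+\frac{\ell_i}{s_i}w_i\|H\|^2,\\
w_i\ip H{T_i}&\le\frac{5w_i\rho_i^2}{2n}+\frac n{10}w_i\|H\|^2 .
\end{align*}
By (\ref{eq:L}), $\ell_i/s_i\le1+L/\eta\le1+n/14$, and likewise $\ell_i/s_i^+\le1+(n+1)/14$. As $n\ge400$, the coefficients of $w_i\|H\|^2$ total at most
\[
\frac52+\frac{2n+1}{14}+\frac n{10}\le\frac n4 .
\]
Also $\sum_iw_i\rho_i^2\le\sigma^2/\eta=n\sigma^2/A$. With $E=\epsilon W-B/2$, inequalities (\ref{eq:key}) and (\ref{eq:H}) now give
\[
e^+\le\Phi-\Phi^++\frac n2(e-e^+)+\frac{5\sigma^2}{2A}+E .
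\]
In terms of $\Psi_m=\Phi_m+\frac12(m+400)e_m$, this reads
\begin{equation}\label{eq:Psi}
\Psi^+\le\Psi+\frac{5\sigma^2}{2A}+E-\frac{e^+}2 .
\end{equation}

It remains to control $E$. The last coordinate of $U_i-V_i$ is $\eta/s_i$, so
\[
E\le\sum_i\gamma_i\frac{\eta^2}{s_i}\Big(1-\frac{\ell_i}{4s_i}\Big)\le\eta .
\]
Only indices with $\ell_i<4s_i$ contribute positively. For them (\ref{eq:split}) gives $L\le s_i+\ell_i+\rho_i\le5s_i+\rho_i$, and so $\eta^2/s_i\le\eta(5\eta+\rho_i)/L$. Since $\sum_i\gamma_i\rho_i\le\sigma$, we also have $E\le\eta(5\eta+\sigma)/L$.

There are three cases. If $e^+\ge2\eta$, then $E-e^+/2\le0$. If $L\ge A/\sqrt n$, then $E\le5An^{-3/2}+\sigma n^{-1/2}$. If neither condition holds, then (\ref{eq:L}) and (\ref{eq:Phi}) bound $\Psi^+$ directly:
\[
\Psi^+\le\frac{A^2/n+\epsilon^+}{\eta^+}+(n+1)\eta=\frac{2A(n+1)}n+\frac A{n+1}\le3A .
\]
In view of (\ref{eq:Psi}), in every case
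\[
\Psi^+\le\max\Big\{3A,\ \Psi+\frac{5\sigma^2}{2A}+\frac{5A}{n^{3/2}}+\frac\sigma{\sqrt n}\Big\}.
\]
Initially $L_0\le A/19$, so $\Psi_0\le400L_0^2/A+200L_0\le12A$. Because $\sum_{n\ge400}5n^{-3/2}\le1$, induction gives
\[
\Psi_m\le13A+\frac{5\sigma^2m}{2A}+2\sigma\sqrt m\le15A+\frac{3\sigma^2m}A .
\]
The result follows from $e_m\le2\Psi_m/(m+400)$.
\end{proof}

For points we may take $\sigma=0$ and $A=20R$, and a single schedule then keeps the error below $600R/(m+400)$ for all $m$. In general, tuning $A$ matches the examples up to a constant factor.

\begin{proposition}\label{prop:minimax}
Fix $N\ge1$, $R>0$, and $\sigma\in[0,\infty]$. Let $\mathcal E_N$ be the infimum, over all schedules, of the supremum of $D(x_N)-D_*$ over all problems and starting points satisfying (\ref{eq:class}). Then
\[
\frac19\Big(\frac RN+\frac\tau{\sqrt N}\Big)\le\mathcal E_N\le\frac{600R}N+\frac{27\tau}{\sqrt N}.
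\]
The lower bound holds for $d\le2$ and $k\le2$, even if the $\epsilon_m$ are chosen adaptively.
\end{proposition}

\begin{proof}
Sections~\ref{ex:segments} and~\ref{ex:line} give $\mathcal E_N\ge\max\{R/(6N),\tau/(3\sqrt N)\}$ through problems that do not depend on the schedule. This implies the lower bound. If $\sigma\le R$, apply Proposition~\ref{prop:rate} with $A=20R+\sigma\sqrt N/2$. If $\sigma>R$, the standard argument with constant $\eta=R/\sqrt N$ suffices. Summing (\ref{eq:fejer}) shows that some $x_m$ with $1\le m\le N$ has error at most $R/\sqrt N$. By (\ref{eq:descent}), $D(x_N)\le D_\epsilon(x_m)\le D(x_m)+\eta\le D_*+2R/\sqrt N$.
\end{proof}

We turn to the accelerated algorithm. The function $F_\Lambda$ used in its early stages can exceed $D$ by far more than $\delta$. The proof shows, however, that little weight can lie near the midpoint of a long segment of nearly optimal points. At such a midpoint the two functions nearly agree.

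\begin{proposition}\label{prop:fast}
For $0<\delta\le R$, the accelerated algorithm of Section~\ref{sec:alg} returns a point of $S$ with error at most $\delta$ within $144\sqrt{R/\delta}+96\tau/\delta$ rounds. Conversely, a deterministic method that accesses the $C_i$ only by projections and guarantees error $\delta$ under (\ref{eq:class}) in every dimension needs at least $\tau/(6\delta)-1$ rounds.
\end{proposition}

\begin{proof}
The converse is Section~\ref{ex:oracle}. Consider a stage with parameters (\ref{eq:stage}) that starts within distance $r$ of $z$. Let $x$ be its output and $e=D(x)-D_*$. We claim that $\|x-z\|\le r/2$ or $e\le\delta$.

Suppose $\|x-z\|>r/2$. Let $x'$ be the point of the segment $[z,x]$ at distance $r/2$ from $z$, and let $y=(z+x')/2$. By convexity, $D(x')\le D_*+e$ and $D_*\le D(y)\le D_*+e/2$. The numbers
\[
b_i=d(z,C_i)+d(x',C_i)-2d(y,C_i)
\]
are nonnegative, and $\sum_i\gamma_ib_i\le e$. The triangle inequality gives
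\[
r/2\le d(z,C_i)+\rho_i+d(x',C_i)=b_i+\rho_i+2d(y,C_i).
\]
Let $\mu$ be the total weight of the indices with $d(y,C_i)<r/8$. Each such index satisfies $r/4\le b_i+\rho_i\le b_i+r/8+2\rho_i^2/r$. Summing gives $\mu\le8e/r+16\sigma^2/r^2$. Multiplying by $\mu\le1$ and using $16\mu\sigma^2/r^2\le\mu^2/2+128\sigma^4/r^4$, we obtain
\[
\mu^2\le\frac{16e}r+\frac{256\sigma^4}{r^4}.
\]
For these indices, smoothing raises $d(y,C_i)$ by at most $\sqrt\epsilon$. For the others, it raises it by at most $\epsilon/[2d(y,C_i)]\le4\epsilon/r\le\Lambda\epsilon/4$. Consequently
\[
F_\Lambda(y)-D(y)\le\max_{\epsilon\ge0}\Big(\mu\sqrt\epsilon-\frac{\Lambda\epsilon}4\Big)=\frac{\mu^2}\Lambda\le\frac e4+\frac\delta{16}.
\]
The stage starts within $5r/4$ of $y\in S$, and $(n+1)^2\ge25r^2\Lambda/\delta$. So (\ref{eq:fistarate}) gives
\[
e\le F_\Lambda(x)-D_*\le\frac e2+\frac e4+\frac\delta{16}+\frac\delta8 .
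\]
Thus $e\le\delta$, and the claim holds.

By induction, either some stage output already has error at most $\delta$, or the final stage starts within distance $r$ of $z$. In the latter event, (\ref{eq:fistarate}) with $y=z$ bounds the final error by $1/(2\Lambda)+2\Lambda r^2/(n+1)^2\le\delta$.

Finally we count rounds, including one per stage to evaluate $D$. A stage with parameters (\ref{eq:stage}) has $r>\delta$, so it uses at most
\[
n+1\le41\sqrt{r/\delta}+\frac{320\sigma^2}{r\delta}
\]
rounds. Such stages occur only if $\tau=\sigma$, and their radii $R,R/2,\ldots$ exceed $8\sigma$. The two geometric series therefore total at most $140\sqrt{R/\delta}+80\tau/\delta$. The final stage has $r\le8\tau+\delta$ and uses at most $16\tau/\delta+4$ rounds. Since $\delta\le R$, the stated bound follows.
\end{proof}

\section{Conclusion.}

The two limits in the theory of Chi and Lange can be merged into a single run, and the schedules that permit this for every problem are exactly those of Proposition~\ref{prop:schedule}. The worst-case speed of the run is determined, up to absolute constants, by the distance to a solution and the size of the sets. We have not tried to optimize those constants, and the tuned algorithms require the bounds $R$ and $\sigma$ as input. The accelerated algorithm is optimal in the sense of Proposition~\ref{prop:fast} when $\delta$ is at most a small multiple of $\tau^2/R$. We make no such claim for coarser tolerances. Indeed, the work of Cohen et al.~\cite{CLMPS} on points suggests that more elaborate iterations could reduce the term $\sqrt{R/\delta}$.

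\end{document}
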